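# ON THE WORST-CASE CONVERGENCE OF THE BLOCK-LANCZOS METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a selfadjoint operator have $m$ given eigenvalues to the right of an interval containing the rest of its spectrum, and let the components of the starting block along the corresponding eigenvectors be given. The angle between any vector in the span of these eigenvectors and the $n$th block Krylov subspace is bounded by means of a Pick matrix of order $m$. The bound holds for every $n$ and every block size. If the smallest angle between the starting subspace and that span is bounded away from zero, some operator with the same data attains the bound to within a factor $O(1+\log m)$.

Under a nondegeneracy condition on the starting block, the exact worst-case constant as $n\to\infty$ is then found for the angle to an eigenvector and for the error in a simple eigenvalue. These constants can be smaller than those of Y. Saad by an arbitrarily large factor. Exact arithmetic is assumed.

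## 1. Introduction

The block-Lanczos method approximates the largest eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of a selfadjoint operator $A$ and their orthonormal eigenvectors $\phi_1,\phi_2,\dots$. Given a system $U_0=(x_1,\dots,x_r)$, let $E_n$ be the span of $U_0,AU_0,\dots,A^{n-1}U_0$, and let $\pi_n$ be the orthogonal projection on $E_n$. The approximations are the eigenvalues $\lambda_1^{(n)}\ge\lambda_2^{(n)}\ge\cdots$ and the eigenvectors $\phi_i^{(n)}$ of $\pi_nA|_{E_n}$.

Following work of Kaniel, Paige and Underwood, Saad [14] based the convergence theory on the angle $\theta(\phi_i,E_n)$. Suppose that $\lambda_1>\dots>\lambda_i>\lambda_{i+r}$, and that $\hat x_i\in E_1$ satisfies $(\hat x_i,\phi_j)=\delta_{ij}$ for $i\le j<i+r$. His basic inequality [14, Thms. 1 and 5] is

$$
\tan\theta(\phi_i,E_n)\le\frac{K_i}{T_{n-i}(\gamma_i)}\tan\theta(\phi_i,\hat x_i),\qquad K_i=\prod_{j<i}\frac{\lambda_j-\lambda_{\inf}}{\lambda_j-\lambda_i}. \tag{1.1}
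$$

Here $T_k$ is the Chebyshev polynomial, $\lambda_{\inf}$ is the bottom of the spectrum, and $\gamma_i=1+2(\lambda_i-\lambda_{i+r})/(\lambda_{i+r}-\lambda_{\inf})$. Saad showed optimality only for $i=1$. He closed by observing that other trial vectors $p(A)\hat x$ give other bounds, none of which could be called the best in every situation.

Li [11] later gave examples showing that the single-vector bounds are sharp at all steps for the extreme eigenvalues. Li and Zhang [12] extended (1.1) to clusters of eigenvalues, keeping a product of the type $K_i$, and majorization bounds are given in [18]. For Gaussian starting blocks much progress has been made in [3], [13], [15]; the last of these papers uses interpolation by matrix polynomials. Most recently Kressner and Shao [10] bounded the angle to an invariant subspace of dimension $m$, a multiple of $r$, with a constant proportional to the power $-(m/r-1)$ of a relative gap of order $r$.

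The question studied here is the following. Given the first $m$ eigenvalues, the components of $U_0$ along their eigenvectors, and an interval to their left containing the remaining spectrum, how large can the errors be? Our answer requires no randomness and no relation between $r$, $i$ and $m$. The scalar polynomial $p$ is replaced by a vector of $r$ polynomials, obtained from a tangential Nevanlinna–Pick problem.

It is known in approximation theory that isolated points outside an interval contribute Blaschke factors. For scalar residual polynomials see Dukes and Zinchenko [5]; the case $r=1$ of Theorem 3 below is essentially a result of that kind. For the orthogonal polynomials of one fixed matrix measure in the Szegő class, see Aptekarev and Nikishin [2] and Kozhan [9]. Our contribution concerns the worst case over all matrix measures, and estimates that hold for every $n$.

In §2 we prove an upper bound and a corresponding lower bound for every step. In §3 the upper bound is refined for eigenvectors, and exact asymptotic constants are found for nondegenerate data. Explicit consequences are compared with the earlier bounds in §4.

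## 2. The block-Lanczos method, bounds for every step

### 2.1. Notation

Let $A$ be bounded and selfadjoint on a real Hilbert space, and let $a<b$. We assume that $\phi_1,\dots,\phi_m$ are orthonormal eigenvectors with eigenvalues $\lambda_1\ge\dots\ge\lambda_m>b$. Their span is $\mathcal X$, and $P$ is the orthogonal projection on $\mathcal X$. The spectrum of $A|_{\mathcal X^\perp}$ is assumed to lie in $[a,b]$. Set

$$
\hat A=\frac{2A-(a+b)I}{b-a},\qquad \gamma_j=1+2\frac{\lambda_j-b}{b-a},\qquad z_j=\gamma_j-\sqrt{\gamma_j^2-1}\in(0,1),
$$

and $Z=\operatorname{diag}(z_j)$. Throughout, $\nu=n-1$, and the variables $t$ and $z$ are related by $t=\frac12(z+z^{-1})$. Thus $z_j$ corresponds to $\gamma_j$, and $1/T_\nu(\gamma_j)\sim2z_j^\nu$.

The system $U_0$ is orthonormal. Let $w_j=U_0^T\phi_j\in\mathbb R^r$, let $W$ be the $m\times r$ matrix with rows $w_j^T$, and let

$$
C=U_0^T(I-P)U_0=I-W^TW .
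$$

We call $a,b,\lambda_1,\dots,\lambda_m,W$ the *data*, and denote by $\mathcal C$ the class of all $(A,\phi_1,\dots,\phi_m,U_0)$ having these data. The spectral norm $\|W\|$ is the cosine of the smallest angle between $E_1$ and $\mathcal X$.

The Euclidean norm is $|\cdot|$, the canonical basis vectors are $e_j$, and $\succeq$ is the semidefinite order on real symmetric matrices. An analytic function is called *real* if its Taylor coefficients at $0$ are real. For a symmetric matrix $H$ of order $m$ we define the Pick matrix

$$
\Gamma(H)=\left[\frac{H_{jk}}{1-z_jz_k}\right]_{j,k=1}^m=\sum_{l\ge0}Z^lHZ^l .
$$

The elements of $E_n$ are the vectors $u(p)=\sum_{l=1}^rp_l(\hat A)x_l$, where $p=(p_1,\dots,p_r)^T$ is a real vector polynomial of degree at most $\nu$. By the spectral theorem,

$$
(u(p),\phi_j)=w_j^Tp(\gamma_j),\qquad \|(I-P)u(p)\|^2=\int_{-1}^1p^T\,d\mu\;p, \tag{2.1}
$$

where $\mu$ is a positive semidefinite matrix measure of total mass $C$. In particular, the integral is at most $\operatorname{tr}MC$ whenever $p(t)p(t)^T\preceq M$ on $[-1,1]$.

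### 2.2. The basic inequality

**THEOREM 1.** *Let $n\ge1$ and $\phi=\sum_{j\le m}c_j\phi_j$ with $|c|=1$. Let $\sigma_n(c)^2$ be the minimum of $\operatorname{tr}M+\operatorname{tr}D$ over the matrices $M\succeq0$ of order $r$ and $D\succeq0$ of order $m$ such that*

$$
\Gamma\big(Z^{-\nu}WMW^TZ^{-\nu}+D-cc^T\big)\succeq0. \tag{2.2}
$$

*Then*

$$
\sin\theta(\phi,E_n)\le(15+2\ln m)\,\sigma_n(c). \tag{2.3}
$$

*If $\|W\|<1$, there is a finite-dimensional member of $\mathcal C$ for which*

$$
\sin\theta(\phi,E_n)\ge\Big(\frac{1-\|W\|^2}{2}\Big)^{1/2}\sigma_n(c). \tag{2.4}
$$

The pair $M=0$, $D=cc^T$ satisfies (2.2), so the minimum exists. The proof rests on three lemmas. The first is the classical tangential Nevanlinna–Pick theorem. We recall its standard proof (see [1]) because we need the solution to be real and of low degree.

Let $\mathcal R_m$ be the set of vector functions $f=Q/Q_0$ with $|f|\le1$ in the closed unit disc, where $Q$ and $Q_0$ are real polynomials of degree at most $m$, and $Q_0$ is scalar and has no zero in that disc.

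**LEMMA 1.** *Let $\alpha_j\in\mathbb R^s$ and $d_j\in\mathbb R$ for $j\le m$. There is a function $f$, analytic with $|f|\le1$ in the open unit disc, such that $\alpha_j^Tf(z_j)=d_j$ for all $j$, if and only if*

$$
\Gamma\big([\alpha_j^T\alpha_k-d_jd_k]\big)\succeq0 .
$$

*In that case $f$ can be taken in $\mathcal R_m$.*

*Proof of Lemma 1.* If $f$ exists, multiplication by $f$ is a contraction from the Hardy space $H^2$ to $H^2(\mathbb C^s)$. Its adjoint maps $\alpha_j/(1-z_jz)$ to $d_j/(1-z_jz)$. Comparing Gram matrices gives the condition.

Conversely, write the Pick matrix as $[g_j^Tg_k]$ with $g_j\in\mathbb R^m$. The vectors $(\alpha_j,z_jg_j)$ and $(d_j,g_j)$ have the same Gram matrix, so a real contraction $V$ maps the former to the latter. For $|z|<1$ and $\alpha\in\mathbb C^s$, the equation $V(\alpha,zg)=(d,g)$ has a unique solution $(d,g)$, and

$$
d=f(z)^T\alpha,\qquad f(z)^T=V_{11}+zV_{12}(I-zV_{22})^{-1}V_{21}.
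$$

Uniqueness gives the interpolation conditions, and $|d|^2+|g|^2\le|\alpha|^2+|zg|^2$ gives $|f|\le1$. Cramer's rule gives the degree. Since $f$ is bounded, any zeros of the denominator on the unit circle cancel. ∎

The second lemma turns $f$ into a polynomial by a form of the Faber transform.

**LEMMA 2.** *Let $f=\sum f_kz^k$ be a real vector function, analytic in a neighborhood of the closed unit disc. Set*

$$
p(t)=2\sum_{k\le\nu}f_kT_{\nu-k}(t),\qquad L(z)=\sum_{k\le\nu}f_kz^{\nu-k},\qquad R(z)=\sum_{k>\nu}f_kz^{k-\nu}.
$$

*Then*

$$
\begin{aligned}
p(t)&=z^{-\nu}f(z)+L(z)-R(z), && 0<|z|\le1,\\
p(t)&=2\operatorname{Re}\big(z^{-\nu}f(z)-R(z)\big), && |z|=1 .
\end{aligned} \tag{2.5}
$$

*If $f\in\mathcal R_m$, then $|L|$ and $|R|$ are at most $6+\ln m$ in the closed disc, for every $\nu$.*

*Proof of Lemma 2.* The identities follow from $2T_l(t)=z^l+z^{-l}$. Let $S=\sum_{k\le\nu}f_kz^k$. On the unit circle $|L|=|S|$ and $|R|\le1+|S|$. By the maximum principle it suffices to show that $|S(\zeta)|\le5+\ln m$ for $|\zeta|=1$.

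Fix a complex unit vector $v$, and put $h(s)=v^*f(\zeta e^{\mathrm is})$ and $N=\nu+\frac12$. Then

$$
v^*S(\zeta)=\frac1{2\pi}\int_{-\pi}^{\pi}h(s)\mathcal D(s)\,ds,\qquad \mathcal D(s)=\frac{\sin Ns}{\sin(s/2)}.
$$

Since $|h|\le1$ and $|\mathcal D(s)|\le\min(2N,\pi/|s|)$, the range $|s|\le\pi m/N$ contributes at most $1+\ln2m$.

For $\pi m/N\le s\le\pi$, the second mean value theorem gives

$$
\Big|\int_s^\pi\mathcal D\Big|\le\frac{2}{N\sin(s/2)}\le\frac2m .
$$

Spijker's lemma [17] states that a quotient of polynomials of degree at most $m$, bounded by $1$ on the unit circle, has total variation at most $2\pi m$ there. This applies to $h$. Integration by parts therefore shows that the two remaining ranges, if nonempty, contribute together at most

$$
\frac1{2\pi}\cdot\frac2m\,(2+2\pi m)<3 .
$$

The total is less than $5+\ln m$. ∎

The third lemma is a matrix version of a minimax principle which is familiar for one starting vector (see Greenbaum [6]). We include a weight for later use. If $\varrho$ is a polynomial positive on $[-1,1]$, set

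$$
\|y\|_\varrho^2=\|Py\|^2+\big(\varrho(\hat A)(I-P)y,(I-P)y\big),
$$

and let $(\cdot,\cdot)_\varrho$ and $\operatorname{dist}_\varrho$ be the associated inner product and distance.

**LEMMA 3.** *If $\|W\|<1$, then*

$$
\max_{\mathcal C}\operatorname{dist}_\varrho(\phi,E_n)^2=\inf\Big\{\sum_{j\le m}\big(c_j-w_j^Tp(\gamma_j)\big)^2+\operatorname{tr}MC\Big\}. \tag{2.6}
$$

*The infimum is over real $p$ of degree at most $\nu$ and matrices $M$ with $\varrho\,pp^T\preceq M$ on $[-1,1]$. The maximum is attained in finite dimension.*

*Proof of Lemma 3.* As in (2.1), $\operatorname{dist}_\varrho(\phi,E_n)^2=\inf_pJ(\mu,p)$, where

$$
J(\mu,p)=\sum_j\big(c_j-w_j^Tp(\gamma_j)\big)^2+\int\varrho\,p^Td\mu\,p .
$$

Hence no member of $\mathcal C$ exceeds the right side of (2.6).

For $C'\succeq0$, let $\mathcal M(C')$ consist of the measures of total mass $C'$ made of finitely many masses $v_lv_l^T$ at points $t_l\in[-1,1]$. Every $\mu\in\mathcal M(C)$ occurs in $\mathcal C$: take $\hat A=\operatorname{diag}(\gamma_1,\dots,\gamma_m,t_1,t_2,\dots)$, and let $U_0$ have the rows $w_j^T$ and $v_l^T$.

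The function $J$ is convex in $p$ and affine in the moments $\int t^kd\mu$, $0\le k\le2\nu+\deg\varrho$. The moment sequences of $\mathcal M(C')$ form a compact convex set. Indeed, they are the points with first component $C'$ in the convex hull of the compact set

$$
\{(t^kvv^T)_k:\ |t|\le1,\ |v|^2=\operatorname{tr}C'\}.
$$

The minimax theorem for a continuous concave-convex function on convex sets, one of which is compact [16], gives

$$
\max_{\mu\in\mathcal M(C)}\inf_pJ=\inf_p\max_{\mu\in\mathcal M(C)}J .
$$

Fix $p$, and let $\Phi(C')$ be the maximum of $\int\varrho\,p^Td\mu\,p$ over $\mathcal M(C')$. This function is concave and positively homogeneous on the semidefinite cone, and $C$ is an interior point of the cone. A supergradient $M$ at $C$ therefore satisfies $\Phi(C')\le\operatorname{tr}MC'$ for all $C'\succeq0$, with equality at $C$. Taking a single mass $vv^T$ at $t$ gives $\varrho(t)(v^Tp(t))^2\le v^TMv$. Thus $(p,M)$ is allowed in (2.6), and its value is $\max_\mu J(\mu,p)$. ∎

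*Proof of Theorem 1.*

● *Upper bound.* Let $(M,D)$ satisfy (2.2), and multiply (2.2) on both sides by $Z^\nu$. Lemma 1 then applies with

$$
\alpha_j=(M^{1/2}w_j,\ z_j^\nu D^{1/2}e_j),\qquad d_j=z_j^\nu c_j .
$$

It provides $(f,h)\in\mathcal R_m$ such that

$$
w_j^TM^{1/2}f(z_j)=z_j^\nu\big(c_j-e_j^TD^{1/2}h(z_j)\big). \tag{2.7}
$$

Form $p,L,R$ from $f$ as in Lemma 2, and let $u=u(M^{1/2}p)$. Let $\eta$ be a bound for $|R|$ in the closed disc and for those $|L(z_j)|$ with $Mw_j\ne0$. By (2.1), (2.5) and (2.7),

$$
|(u,\phi_j)-c_j|\le D_{jj}^{1/2}+2\eta\,|M^{1/2}w_j|,\qquad \|(I-P)u\|\le2(1+\eta)\sqrt{\operatorname{tr}MC}.
$$

Since $\sum_j|M^{1/2}w_j|^2+\operatorname{tr}MC=\operatorname{tr}M$, Minkowski's inequality yields

$$
\sin\theta(\phi,E_n)\le\|u-\phi\|\le\sqrt{\operatorname{tr}D}+2\sqrt{\operatorname{tr}MC}+2\eta\sqrt{\operatorname{tr}M}. \tag{2.8}
$$

We have $C\preceq I$, and Lemma 2 allows $\eta=6+\ln m$. This proves (2.3).

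● *Lower bound.* Let $(p,M)$ be allowed in (2.6) with $\varrho=1$, and put $y_j=c_j-w_j^Tp(\gamma_j)$. Since $pp^T\preceq M$, we can write $p=M^{1/2}\tilde p$, where $\deg\tilde p\le\nu$ and $|\tilde p|\le1$ on $[-1,1]$. The function

$$
f(z)=2^{-1/2}\big(z^\nu\tilde p(t),\,1\big)
$$

is a polynomial in $z$, bounded by $1$ on the unit circle and hence in the disc. With $\alpha_j=\sqrt2\,(M^{1/2}w_j,\,z_j^\nu y_j)$ we have $\alpha_j^Tf(z_j)=z_j^\nu c_j$. By Lemma 1, the pair $(2M,2yy^T)$ satisfies (2.2). Since $C\succeq(1-\|W\|^2)I$,

$$
\sigma_n(c)^2\le2(\operatorname{tr}M+|y|^2)\le\frac{2\,(\operatorname{tr}MC+|y|^2)}{1-\|W\|^2}.
$$

Taking the infimum and using Lemma 3 gives (2.4). ∎

*Remarks.*

1. By (2.4), no bound expressed in terms of the data can improve on (2.3) by more than the factor $(15+2\ln m)\sqrt{2/(1-\|W\|^2)}$. This factor does not involve $n$, $r$ or any eigenvalue gap.

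2. The sine of the largest angle from a subspace of $\mathcal X$ to $E_n$ is the maximum of $\sin\theta(\phi,E_n)$ over the unit vectors of that subspace. Both inequalities therefore hold for the invariant subspace of any cluster among $\lambda_1,\dots,\lambda_m$, with $\sigma_n(c)$ replaced by its maximum over the corresponding $c$. The cluster may have more than $r$ members.

3. The number $\sigma_n(c)^2$ is the value of a semidefinite program whose size depends only on $r$ and $m$.

## 3. Individual eigenelements, rate of convergence

### 3.1. A refined bound for an eigenvector

Fix $i\le m$. We call a matrix $M\succeq0$ *feasible* if

$$
\Gamma(WMW^T-e_ie_i^T)\succeq0, \tag{3.1}
$$

and we let $\kappa_i^2$ be the infimum of $\operatorname{tr}MC$ over feasible $M$. Condition (3.1) does not involve $n$.

**THEOREM 2.** *Let $M$ be feasible and $q=\max\{z_j: Mw_j\ne0\}$. For every $n\ge1$,*

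$$
\sin\theta(\phi_i,E_n)\le2z_i^{\,n-1}\Big(\sqrt{\operatorname{tr}MC}+\eta_n\sqrt{\operatorname{tr}M}\Big), \tag{3.2}
$$

*where*

$$
\eta_n=\min\Big\{6+\ln m,\ \frac{3^{m-1}q^{(n-m)/2}}{1-\sqrt q}\Big\}.
$$

*Proof.* We construct an interpolant with known poles, using the argument of Beurling's invariant subspace theorem. Let $\alpha_j=M^{1/2}w_j$ and $k_j=\alpha_j/(1-z_jz)\in H^2(\mathbb C^r)$, so that $\langle h,k_j\rangle=\alpha_j^Th(z_j)$ for every $h$. Condition (3.1) says that

$$
\Big\|\sum_j\xi_jk_j\Big\|^2\ge\frac{\xi_i^2}{1-z_i^2}\qquad(\xi\in\mathbb R^m).
$$

Let $h$ be the component of $k_i$ orthogonal to the other $k_j$. Then $h$ is real, $\alpha_j^Th(z_j)=\delta_{ij}\|h\|^2$, and $\beta^2:=(1-z_i^2)\|h\|^2\ge1$.

Expanding the second factor in the $k_j$ gives $\langle z^lh,h\rangle=z_i^l\|h\|^2$ for $l\ge0$. These are the Fourier coefficients of $|h|^2$, so $|h|^2=\beta^2/|1-z_iz|^2$ on the unit circle. Consequently

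$$
f=\beta^{-2}(1-z_iz)\,h
$$

satisfies $|f|\le1$ in the closed disc and $\alpha_j^Tf(z_j)=\delta_{ij}$.

Let $J=\{j\ne i:\alpha_j\ne0\}$. Then $f=Q/\prod_{j\in J}(1-z_jz)$ with $\deg Q\le|J|$, so $f\in\mathcal R_m$. Thus (2.7) holds for $c=e_i$ and the pair $(z_i^{2\nu}M,0)$, and (2.8) gives (3.2) with $\eta$ in place of $\eta_n$. It remains to justify the second value in $\eta_n$.

The function $Q/\prod_{j\in J}(z-z_j)$ is analytic for $|z|\ge1$, including infinity, and is therefore bounded by $1$ there. On the circle $|z|=\rho=q^{-1/2}$ we obtain

$$
|f(z)|\le\prod_{j\in J}\Big|\frac{z-z_j}{1-z_jz}\Big|\le\Big(\frac{\rho-q}{1-q\rho}\Big)^{m-1}=\big(\rho(1+\sqrt q+q)\big)^{m-1}\le(3\rho)^{m-1}.
$$

Cauchy's estimate gives $|f_k|\le3^{m-1}q^{(k-m+1)/2}$. Summing geometric series, we find that $|R(z)|$ for $|z|\le1$ and $|L(z)|$ for $|z|\le q$ are both at most $3^{m-1}q^{(n-m)/2}/(1-\sqrt q)$. ∎

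### 3.2. The exact constant

We call the data *regular* if $\|W\|<1$ and, for each eigenvalue greater than $b$, the corresponding vectors $w_j$ are linearly independent. Equivalently, $E_1\cap\mathcal X=\{0\}$ and no eigenvector in $\mathcal X$ is orthogonal to $E_1$. For regular data, Lagrange interpolation provides real vector polynomials $Q_k$ with $w_j^TQ_k(z_j)=\delta_{jk}$ for $j,k\le m$.

A pair $(F,M)$ is called *admissible* if $F$ is real and analytic in the open unit disc and

$$
w_j^TF(z_j)=\delta_{ij}\quad(j\le m),\qquad |v^TF(z)|^2\le v^TMv\quad(v\in\mathbb R^r,\ |z|<1). \tag{3.3}
$$

Let $\chi_i^2$ be the infimum of $\operatorname{tr}MC$ over admissible pairs. For regular data it is finite, since one may take $F=Q_i$.

**THEOREM 3.** *If the data are regular, then*

$$
\lim_{n\to\infty}T_{n-1}(\gamma_i)\,\max_{\mathcal C}\sin\theta(\phi_i,E_n)=\chi_i,\qquad \frac{\kappa_i}{\sqrt2}\le\chi_i\le\kappa_i. \tag{3.4}
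$$

*When $r=1$,*

$$
\chi_i=\kappa_i=\frac{\|(I-P)x_1\|}{|(x_1,\phi_i)|}\prod_{j\le m,\ j\ne i}\frac{1-z_iz_j}{|z_i-z_j|}. \tag{3.5}
$$

We prove the limit in a weighted form which will also serve for the eigenvalues.

**LEMMA 4.** *Let the data be regular. Let $g(z)=g_0(1-\zeta z)$ with $g_0>0$ and $0\le\zeta<1$, and let $\varrho(t)=g_0^2(1-2\zeta t+\zeta^2)$, so that $\varrho(t)=|g(z)|^2$ for $|z|=1$. Then*

$$
\lim_{n\to\infty}(2z_i^\nu)^{-1}\max_{\mathcal C}\operatorname{dist}_\varrho(\phi_i,E_n)=g(z_i)\chi_i .
$$

*Proof of Lemma 4.*

● *Upper limit.* Let $(F,M)$ be admissible and $\varepsilon>0$. For $s<1$ close to $1$, the function

$$
F(sz)+\sum_k\big(\delta_{ik}-w_k^TF(sz_k)\big)Q_k(z)
$$

is admissible with $M+\varepsilon I$. We may therefore suppose that $F$ is analytic in a neighborhood of the closed disc.

Apply Lemma 2 to $f=g(z_i)F/g$, which also satisfies $w_j^Tf(z_j)=\delta_{ij}$. Its coefficients decay geometrically, so $R\to0$ uniformly and $L(z_j)\to0$ as $n\to\infty$. By (2.5),

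$$
z_i^\nu w_j^Tp(\gamma_j)=\delta_{ij}+o(z_i^\nu),\qquad \varrho\,pp^T\preceq4g(z_i)^2M+o(1)I\quad\text{on }[-1,1].
$$

Using $z_i^\nu p$ in (2.6) shows that the upper limit is at most $g(z_i)\sqrt{\operatorname{tr}MC}$. It is thus at most $g(z_i)\chi_i$.

● *Lower limit.* Call it $\ell$. Along a subsequence there are pairs $(p_n,M_n)$, allowed in (2.6), whose values are $4z_i^{2\nu}(\ell^2+o(1))$. Since $C$ is positive definite, we may assume that $M_n/(4z_i^{2\nu})\to M$, with $\operatorname{tr}MC\le\ell^2$.

The functions $F_n(z)=(z/z_i)^\nu p_n(t)$ are real polynomials in $z$. They are uniformly bounded on the unit circle, because $\varrho$ is bounded below. By Montel's theorem we may assume that $F_n\to F$ locally uniformly in the disc. Moreover,

$$
w_j^TF_n(z_j)=(z_j/z_i)^\nu\big(\delta_{ij}+O(z_i^\nu)\big)=\delta_{ij}+O(z_j^\nu),
$$

so $w_j^TF(z_j)=\delta_{ij}$.

We now use the inequality of Duffin and Schaeffer [4]: a real polynomial of degree at most $N$, bounded by $1$ on $[-1,1]$, is bounded by $\frac12(|z|^N+|z|^{-N})$ at the complex point $t=\frac12(z+z^{-1})$. Given $0<\varepsilon<1$, choose a real polynomial $s$, of degree $d$ say, with $(1-\varepsilon)\sqrt\varrho\le s\le\sqrt\varrho$ on $[-1,1]$. For real $v$, apply the inequality to $s\,v^Tp_n$ with $N=\nu+d$. This gives

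$$
|z^ds(t)\,v^TF_n(z)|\le(1+|z|^{2N})\frac{\sqrt{v^TM_nv}}{2z_i^\nu}.
$$

In the limit, $|z^ds(t)\,v^TF(z)|\le\sqrt{v^TMv}$ for $|z|<1$. The function $z^ds(t)$ is a polynomial in $z$ whose modulus on the unit circle is at least $(1-\varepsilon)|g|$. Hence

$$
\limsup_{|z|\to1}|g(z)\,v^TF(z)|\le(1-\varepsilon)^{-1}\sqrt{v^TMv}.
$$

By the maximum principle, and since $\varepsilon$ is arbitrary, $|g\,v^TF|\le\sqrt{v^TMv}$ in the disc. So $(gF/g(z_i),\,M/g(z_i)^2)$ is admissible, and $\ell\ge g(z_i)\chi_i$. ∎

*Proof of Theorem 3.* The limit is Lemma 4 with $g=1$.

If $M$ is feasible, Lemma 1 gives $f\in\mathcal R_m$ such that $(M^{1/2}f,M)$ is admissible. Hence $\chi_i\le\kappa_i$.

Conversely, the inequality in (3.3) means that

$$
(\operatorname{Re}F)(\operatorname{Re}F)^T+(\operatorname{Im}F)(\operatorname{Im}F)^T\preceq M .
$$

Let $f=(M^{1/2})^+F$, where $+$ denotes the pseudoinverse. Then $F=M^{1/2}f$, $|\operatorname{Re}f|\le1$ and $|\operatorname{Im}f|\le1$. Thus $|f|\le\sqrt2$, and $2M$ is feasible by Lemma 1. This gives $\kappa_i\le\sqrt2\chi_i$.

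When $r=1$ we have $|f|\le1$, so that $\chi_i=\kappa_i$. In this case (3.5) follows from the maximum principle, after dividing $F$ by the Blaschke product with zeros $z_j$, $j\ne i$. ∎

*Remark.* For regular data there is also a closed formula, accurate to within $\sqrt r$. The matrix $G=\Gamma(WC^{-1}W^T)$ is the Gram matrix of the independent functions $C^{-1/2}w_j/(1-z_jz)$. Set

$$
\hat\kappa_i^2=\frac{(G^{-1})_{ii}}{1-z_i^2}.
$$

Then $\hat\kappa_i\le\kappa_i\le\sqrt r\,\hat\kappa_i$. Indeed, $sC^{-1}$ is feasible exactly when $s\ge\hat\kappa_i^2$, every $M\succeq0$ satisfies $M\preceq(\operatorname{tr}MC)\,C^{-1}$, and $\Gamma$ preserves the semidefinite order.

### 3.3. Error bounds for the eigenvalues and eigenvectors

A general inequality of Knyazev (see [8]) converts the preceding estimates into eigenvalue bounds. Unlike those of [14, Thms. 2 and 6], these bounds contain no approximate eigenvalues.

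**COROLLARY 1.** *For $j\le i$, let $\varepsilon_j$ be a bound for $\sin\theta(\phi_j,E_n)$ given by (2.3) or (3.2). If $\sum_{j\le i}\varepsilon_j^2<1$, then $\dim E_n\ge i$ and*

$$
0\le\lambda_i-\lambda_i^{(n)}\le(\lambda_i-a)\sum_{j\le i}\varepsilon_j^2 .
$$

*Proof.* Let $P'$ be the orthogonal projection on the span of $\phi_1,\dots,\phi_i$. On its range, $P'\pi_nP'$ has all its eigenvalues at least $1-\sum\varepsilon_j^2$. They are also the nonzero eigenvalues of $\pi_nP'\pi_n$. Since $A-aI\succeq(\lambda_i-a)P'$, the Courant–Fischer theorem gives the result. ∎

For large $n$ the worst error can be found exactly.

**THEOREM 4.** *Let the data be regular and let $\lambda_i$, $i\le m$, be simple. Then*

$$
\lim_{n\to\infty}T_{n-1}^2(\gamma_i)\,\sup_{\mathcal C}\big(\lambda_i-\lambda_i^{(n)}\big)=(1+z_i)^2(\lambda_i-b)\,\chi_i^2, \tag{3.6}
$$

*and, as $n\to\infty$,*

$$
\chi_i-o(1)\le T_{n-1}(\gamma_i)\,\sup_{\mathcal C}\sin\theta(\phi_i,\phi_i^{(n)})\le(1+z_i)\chi_i+o(1). \tag{3.7}
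$$

*Proof.* All estimates below are uniform over $\mathcal C$. By Theorems 2 and 3 and Corollary 1, $\|(I-\pi_n)\phi_j\|=O(z_j^\nu)$ and $\lambda_j^{(n)}\to\lambda_j$ for $j\le m$. The remaining approximate eigenvalues are at most $b$. Hence $d_n=\min_{j\ne i}|\lambda_i-\lambda_j^{(n)}|$ is bounded away from zero for large $n$.

Saad's inequality [14, Thm. 3 and §3.3] gives

$$
\sin\theta(\phi_i,\phi_i^{(n)})\le(1+\|A\|^2/d_n^2)^{1/2}\sin\theta(\phi_i,E_n).
$$

We can therefore scale $\phi_i^{(n)}$ to $\psi=\phi_i+\xi$, with $\xi\perp\phi_i$ and $\|\xi\|=O(z_i^\nu)$. Put $B=\lambda_iI-A$ and $\Delta=\lambda_i-\lambda_i^{(n)}$. The Galerkin condition is

$$
(B\xi,u)=\Delta\,(\psi,u),\qquad u\in E_n. \tag{3.8}
$$

With $u=\psi$ it gives $\Delta\|\psi\|^2=(B\xi,\xi)$, so $\Delta=O(z_i^{2\nu})$. With $u=\pi_n\phi_j$, $j\le m$, it gives

$$
(\lambda_i-\lambda_j)(\xi,\phi_j)=(B\xi,(I-\pi_n)\phi_j)+\Delta\,(\psi,\pi_n\phi_j)=o(z_i^\nu).
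$$

Since $\lambda_i$ is simple, $\|P\xi\|=o(z_i^\nu)$.

In Lemma 4 take $\zeta=z_i$ and $g_0^2=(b-a)/(4z_i)$. Then $\varrho(\hat A)=B$, so for every $y$,

$$
(\xi,y)_\varrho=(B\xi,y)+o(z_i^\nu)\|y\|. \tag{3.9}
$$

In particular, $\Delta=\|\xi\|_\varrho^2+o(z_i^{2\nu})$.

Let $u_*$ be the best approximation to $\phi_i$ from $E_n$ in the norm $\|\cdot\|_\varrho$, and let $y=\psi-u_*\in E_n$. By orthogonality,

$$
\|\xi\|_\varrho^2=\operatorname{dist}_\varrho(\phi_i,E_n)^2+\|y\|_\varrho^2,\qquad \|y\|_\varrho^2=(\xi,y)_\varrho .
$$

The first identity shows that $\|y\|=O(z_i^\nu)$. The second, with (3.8) and (3.9), shows that $\|y\|_\varrho^2=o(z_i^{2\nu})$. Thus

$$
\Delta=\operatorname{dist}_\varrho(\phi_i,E_n)^2+o(z_i^{2\nu}).
$$

Since $\lambda_i-b=\varrho(1)=g_0^2(1-z_i)^2$, we have $g(z_i)^2=(1+z_i)^2(\lambda_i-b)$, and Lemma 4 gives (3.6).

Finally, $\varrho\ge\lambda_i-b$ on $[-1,1]$, so $\|\xi\|^2\le\Delta/(\lambda_i-b)+o(z_i^{2\nu})$. This gives the right side of (3.7). The left side follows from (3.4), because $\phi_i^{(n)}\in E_n$. ∎

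## 4. Explicit bounds and an example

### 4.1. One trial vector

Matrices $M$ of rank one correspond to the classical trial vectors $p(A)\hat x$.

**COROLLARY 2.** *Let $\hat x\in E_1$ satisfy $(\hat x,\phi_i)=1$. Let $J$ be the set of $j\le m$, $j\ne i$, with $(\hat x,\phi_j)\ne0$, and assume that $\lambda_j\ne\lambda_i$ for $j\in J$. Then, for every $n$,*

$$
\sin\theta(\phi_i,E_n)\le2z_i^{\,n-1}B_J\big(\|(I-P)\hat x\|+\eta_n\|\hat x\|\big),\qquad B_J=\prod_{j\in J}\frac{1-z_iz_j}{|z_i-z_j|}, \tag{4.1}
$$

*where $\eta_n$ is formed with $q=\max_{j\in J\cup\{i\}}z_j$.*

*Proof.* Write $\hat x=U_0v$. Apply Lemma 1 with $\alpha_j=B_Jw_j^Tv$ and $f=\pm\prod_{j\in J}(z-z_j)/(1-z_jz)$, the sign being chosen so that $f(z_i)>0$. It shows that $M=B_J^2vv^T$ is feasible, and Theorem 2 applies. ∎

*Remarks.*

1. In the setting of (1.1), take $a=\lambda_{\inf}$, $b=\lambda_{i+r}$ and $\hat x=\hat x_i$. Then $J\subset\{1,\dots,i-1\}$ and $\|(I-P)\hat x\|\le\tan\theta(\phi_i,\hat x_i)$. As $n\to\infty$,

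$$
\frac{K_i}{T_{n-i}(\gamma_i)}\sim2z_i^{\,n-1}\prod_{j<i}\frac{(1+z_j)^2}{(z_i-z_j)(1-z_iz_j)} .
$$

So (4.1) is asymptotically smaller than (1.1) by at least the factor $\prod_{j<i}\big((1+z_j)/(1-z_iz_j)\big)^2$.

2. Fix $a$, $b$ and $W$, with all $w_j\ne0$. Let $\lambda_j=b+\varepsilon s_j^2$, where $s_1>\dots>s_m>0$, and let $\varepsilon\to0$. The factors of $B_J$ tend to $(s_i+s_j)/|s_i-s_j|$. Hence $\sin\theta(\phi_i,E_n)=O(z_i^{n-1})$ for each $i\le m$, uniformly in $n$ and $\varepsilon$. By contrast, $K_i$ grows like $\varepsilon^{-(i-1)}$, and the gap factor in [10] grows like $\varepsilon^{-(m/r-1)}$.

### 4.2. Clusters

With matrices $M$ of higher rank, a narrow cluster of up to $r$ eigenvalues costs only one factor.

**COROLLARY 3.** *Partition $\{1,\dots,m\}$ into sets $I_0,\dots,I_\ell$, with $i\in I_0$ and $\ell\ge1$. Assume that each matrix $W_k$, with rows $w_j^T$ for $j\in I_k$, has full row rank, and let $\omega=\max_k\|W_k^+\|\,\|W_k\|_F$. For $1\le k\le\ell$, let $h_k(z)=(z-\zeta_k)/(1-\zeta_kz)$ with $0<\zeta_k<1$. Suppose that*

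$$
|h_k(z_j)|\le\varepsilon\ \ (j\in I_k),\qquad |h_k(z_j)|\ge d>0\ \ (j\notin I_k),\qquad 6\ell\omega^2\varepsilon\le d .
$$

*Let $\hat x$ be the shortest vector of $E_1$ with $(\hat x,\phi_j)=\delta_{ij}$ for $j\in I_0$. Then, for every $n$,*

$$
\sin\theta(\phi_i,E_n)\le2z_i^{\,n-1}\,\frac{3(1+\eta_n)\|\hat x\|}{\prod_{k=1}^\ell|h_k(z_i)|}, \tag{4.2}
$$

*where $\eta_n$ is formed with $q=z_m$.*

*Proof.* Put $H=\prod_kh_k$. We look for $v_0,\dots,v_\ell\in\mathbb R^r$ such that

$$
F(z)=\frac{H(z)}{H(z_i)}\Big(v_0+\sum_{k\ge1}\frac{v_k}{h_k(z)}\Big)
$$

satisfies $w_j^TF(z_j)=\delta_{ij}$. It suffices that

$$
\begin{aligned}
v_0&=W_0^+\Big(\delta_{ij}-\sum_{k\ge1}\frac{w_j^Tv_k}{h_k(z_j)}\Big)_{j\in I_0},\\
v_k&=-W_k^+\Big(h_k(z_j)\,w_j^T\Big[v_0+\sum_{l\ge1,\ l\ne k}\frac{v_l}{h_l(z_j)}\Big]\Big)_{j\in I_k},\qquad k\ge1 .
\end{aligned}
$$

Write $s=\sum_{k\ge1}|v_k|$. The linear part of the right side produces vectors $v_k'$ with

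$$
|v_0'|\le\omega s/d,\qquad s'\le\ell\omega\varepsilon\,(|v_0|+s/d).
$$

Since $\omega\ge1$ and $6\ell\omega^2\varepsilon\le d$, this linear map has norm at most $\frac12$ for the norm $\max(|v_0|,2\omega s/d)$. The constant part has norm $\|\hat x\|$. There is thus a solution of norm at most $2\|\hat x\|$. As $d<1$, it satisfies $\Sigma:=\sum_{k\ge0}|v_k|\le3\|\hat x\|$.

Omitting the indices with $v_k=0$, and putting $h_0=1$, set

$$
f=\Big(\sqrt{|v_k|/\Sigma}\;\frac{H}{h_k}\Big)_k,\qquad \alpha_j=\Big(\sqrt{\Sigma/|v_k|}\;\frac{w_j^Tv_k}{H(z_i)}\Big)_k .
$$

Then $|f|\le1$ and $\alpha_j^Tf(z_j)=\delta_{ij}$. By Lemma 1,

$$
M=\frac{\Sigma}{H(z_i)^2}\sum_k\frac{v_kv_k^T}{|v_k|}
$$

is feasible, and $\operatorname{tr}M=\Sigma^2/H(z_i)^2$. Now apply Theorem 2, whose proof remains valid when $q$ is increased to $z_m$. ∎

*Remark.* This gain cannot in general be obtained from the vectors $p(A)\hat x$ with a fixed $\hat x\in E_1$, $(\hat x,\phi_i)=1$. Suppose that $\|W\|<1$, that the eigenvalues are distinct, and that any $r$ of the $w_j$ are independent. Then $|J|\ge m-r$ for every such $\hat x$.

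The spectral measure of $(I-P)\hat x$ can be any measure of the given mass, as one sees by taking $\mu$ to be $C$ times a probability measure. By (3.5), the worst-case constant for these trial vectors is therefore exactly $B_J\|(I-P)\hat x\|$, which is at least $B_J\sqrt{1-\|W\|^2}$.

Now let all the $I_k$ have $r$ elements. Keep $W$ fixed, and let $d\to0$ under the hypotheses of Corollary 3, with all the numbers $|z_i-z_j|/(1-z_iz_j)$ being $O(d)$. Then $B_J$ grows at least like $d^{-\ell r}$, while the constant in (4.2) is $O(d^{-\ell})$.

*Example.* In Kaniel's example [7], also used in [14], the leading eigenvalues are $1$, $0.99$ and $0.96$, and $[a,b]=[0,0.9]$. The corresponding values of $z$ are $0.5195$, $0.5367$ and $0.6$. Replace each of the three eigenvalues by a narrow cluster of $r$ distinct eigenvalues, assume that the three matrices $W_k$ are fixed and nonsingular, and take $i=2r+1$.

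For large $n$, the three bounds are at most a coefficient times $2z_i^{n-1}\|\hat x_i\|$. Table 1 lists these coefficients, evaluated from the formulas in the limit of vanishing cluster width.

TABLE 1

| $r$ | Saad's bound (1.1) | bound (4.1) | bound (4.2) |
|---|---|---|---|
| 1 | $2.3\times10^{3}$ | $92$ | $275$ |
| 2 | $5.3\times10^{6}$ | $8.4\times10^{3}$ | $275$ |
| 4 | $2.8\times10^{13}$ | $7.0\times10^{7}$ | $275$ |

## 5. Conclusion

The leading eigenvalues and the starting block enter the worst-case behavior of the block-Lanczos method through a Pick matrix. When $\|W\|$ is bounded away from $1$, this matrix determines the worst angle at every step to within a factor $O(1+\log m)$. For regular data it determines the asymptotic constant of an eigenvector to within $\sqrt2$. The exact asymptotic constants, for that angle and for a simple eigenvalue, are given by (3.4) and (3.6).

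These are worst-case statements, and the extremal operator may depend on $n$. For small $n$ the explicit bounds need not be smaller than (1.1). We have not settled whether the logarithm in (2.3) is necessary, and the sharpness of the eigenvalue estimate has been proved only asymptotically.
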